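# One Direction Is Enough: A Short Proof That Tangent Kernels Take the Linear Shortcut

Claude

*Autonomous unpublished manuscript*

## Abstract

Wen et al. (2022) explain priming with a theorem: when a linear function and a rival both fit the training data, an early-stopped neural tangent kernel follows the linear function out of distribution. Their proof approximates two random kernel matrices in spectral norm and carries the errors through a perturbation theorem for matrix functions. In this paper, we give a short proof that needs neither step. We write down a parameter that nearly represents the linear target and show that gradient descent on clean labels approaches it. Label noise is controlled by second moments. The only probabilistic results we cite are the Hanson–Wright inequality and the concentration of a sample covariance matrix. We obtain the original rates, lower the width requirement from $d^{1+\alpha}$ to $d$, and extend the range $\alpha<1/4$ to $\alpha<3/4$. We also correct one clause of the original statement, which passes from a population norm to an empirical norm without a tail condition.

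## 1. Introduction

Suppose every cow in a training set stands on grass. A rule that detects cows and a rule that detects grass then fit equally well, and the optimizer decides which one is learned. The priming method of Wen et al. (2022) steers this decision by appending a coarse prediction to the input, so that the intended rule becomes a simple function of the input. Their main theorem supports this idea. In dimension $d$, after $\Theta(d^{1+\alpha/3})$ steps on $n$ samples, a neural tangent kernel (NTK) model is within $O(d^{-\alpha/3}+\sqrt{d/n})$ of the linear rule, even on a shifted distribution.

The original proof compares the NTK model with a separately trained linear model. It imports a spectral-norm approximation of the training kernel from Hu et al. (2020), and adapts that argument to the train–test kernel using the matrix Bernstein inequality. It then compares the two trajectories through an operator estimate of Aleksandrov & Peller (2011), and finally analyzes the linear model.

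In this work, we show that all four steps can be dropped. *What* should be tracked instead? We track the distance to one explicit parameter, since nearby parameters give nearby predictions on every distribution with bounded second moments. *Why* does this distance shrink? The parameter is close to the image of a bounded vector under the Hessian of the loss, and gradient descent removes errors of that form at a known rate.

One clause of the printed theorem is false. A rival that differs from the linear rule only on a very rare event can coincide with it on the whole test sample (Remark A.2). We prove separation from the rival in population, and on the test sample whenever that sample distinguishes the two rules. The two error bounds need no such correction.

## 2. Preliminaries: Tangent Features

Consider the network $m^{-1/2}\sum_{r=1}^m v_r\sigma(w_r^\top x/\sqrt d)$ with $m=2M$. Under symmetric initialization, the first $M$ neurons have independent $w_r\sim\mathcal N(0,I_d)$ and signs $v_r$, and the others are copies with opposite signs. Write $W=(w_r)_{r\le M}$ and $\zeta=\mathbb E\sigma'(g)$ for $g\sim\mathcal N(0,1)$. Define

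$$a(x)=\frac{\big(\sigma'(w_r^\top x/\sqrt d)\big)_{r\le M}}{\zeta\sqrt M},\qquad \phi(x)=a(x)\otimes x,\qquad f_\theta(x)=\theta^\top\phi(x).$$

The first-layer NTK is exactly $(\zeta^2/d)\,\phi(x)^\top\phi(x')$.

Let $X$, $\Phi$ and $Y$ have rows $x_i^\top/\sqrt n$, $\phi(x_i)^\top/\sqrt n$ and $y_i/\sqrt n$. Set $G=\Phi\Phi^\top$ and $H=\Phi^\top\Phi$. NTK training from zero with step size $\lambda$ is gradient descent on $\frac12\|\Phi\theta-Y\|^2$ with step size $\eta=\lambda\zeta^2/d$. After $t$ steps, the model is $f_{NTK}=f_{\theta^{(t)}}$, where

$$\theta^{(t)}=\Phi^\top QY,\qquad Q=\eta\sum_{j=0}^{t-1}(I-\eta G)^j. \tag{1}$$

We write $\tau=\eta t$ for the elapsed time, $\|f\|_\mu=(\mathbb E_\mu f^2)^{1/2}$, and $\|\cdot\|$ for the Euclidean or spectral norm.

## 3. Method: Tracking One Parameter

### 3.1. Motivation

Split $\theta$ into blocks $\theta_r\in\mathbb R^d$, so that $f_\theta(x)=\sum_r a_r(x)\,\theta_r^\top x$. If $\sigma'$ is bounded, then $\|a(x)\|=O(1)$. Cauchy–Schwarz gives $f_\theta(x)^2\lesssim\sum_r(\theta_r^\top x)^2$, and therefore

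$$\|f_\theta\|_\mu\lesssim\|\mathbb E_\mu xx^\top\|^{1/2}\,\|\theta\|\qquad\text{for every distribution }\mu. \tag{2}$$

A bound on the parameter error thus covers the training and test regions at once.

### 3.2. The Reference Parameter

Let $e=(1,\dots,1)/\sqrt M$, and put

$$b(x)=a(x)-e,\qquad \ell(x)=e^\top b(x).$$

For the target $h(x)=x^\top\beta^*$, take $\theta^*=e\otimes\beta^*$, which gives every neuron the same vector. Then $f_{\theta^*}=(1+\ell)h$, and $\ell$ is small by averaging over neurons.

Our key estimate is $\theta^*\approx H(e\otimes\Sigma^{-1}\beta^*)$, where $\Sigma$ is the input covariance. Gradient descent multiplies the initial error by $(I-\eta H)^t$, and $\|(I-\eta H)^tH\|\le1/\tau$. At the prescribed stopping time, $1/\tau$ is of order $d^{-\alpha/3}$, which is the desired rate.

### 3.3. Theoretical Guarantee

**Proposition 3.1 (informal).** *Let $h$ be linear and let $s$ be another function. Assume:*

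- **[A1]** *Both explain the labels in the training region.*
- **[A2]** *The test region tells them apart.*

*Then, with high probability, the early-stopped NTK model satisfies:*

- **[C1]** *Its training error is at most that of $h$, up to a small term.*
- **[C2]** *In the test region, it is near $h$ and hence far from $s$.*

Appendix A contains the formal theorem and its complete proof.

## 4. Related Work

**Linearization of Kernels.** El Karoui (2010) approximates high-dimensional kernel matrices in spectral norm by an affine kernel plus a multiple of the identity. Approximations of this type describe early network training (Hu et al., 2020) and kernel dynamics with $n$ proportional to $d$ (Sahraee-Ardakan et al., 2022; Boncoraglio & Zdeborová, 2026). Hu et al. (2020) and Wen et al. (2022) are the closest works to ours, and we borrow their entrywise Taylor expansion. For the noise, we use the known observation that the kernel's diagonal acts as a ridge penalty (Liang & Rakhlin, 2020; Montanari & Zhong, 2022). Unlike the comparison of trajectories, our argument never needs the remainder matrix to be small: a bounded Frobenius norm suffices.

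**Source Conditions.** Placing the target in the range of a power of the covariance operator is a classical way to obtain rates for gradient descent (Yao et al., 2007). Approximate versions of this condition are standard in inverse problems (Hofmann et al., 2006), and explicit reference parameters are familiar in NTK analysis (Ji & Telgarsky, 2020). Our contribution is to verify such a condition for finite-width tangent features by a short moment computation, and to deduce the out-of-distribution theorem from it.

## 5. Conclusion and Discussion

**Summary:** The NTK's preference for a linear target follows from the action of the Hessian on one vector, together with second-moment bounds for the noise. The argument needs only $m\gtrsim d$ and $n\gg d$, whereas the first-layer analysis of Hu et al. (2020) assumes $m,n\gtrsim d^{1+\alpha}$.

**Limitation:** Like the original theorem, our result concerns fixed tangent features, a linear regression function, and inputs whose whitened coordinates are independent. It does not address feature learning.

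## References

Aleksandrov, A. B. and Peller, V. V. Estimates of operator moduli of continuity. *Journal of Functional Analysis*, 2011.

Boncoraglio, F. and Zdeborová, L. When is early stopping beneficial under label noise? A phase diagram for kernel gradient flow. arXiv:2610.33846, 2026.

El Karoui, N. The spectrum of kernel random matrices. *Annals of Statistics*, 2010.

Hofmann, B., Düvelmeyer, D., and Krumbiegel, K. Approximate source conditions in Tikhonov regularization: new analytical results and some numerical studies. *Mathematical Modelling and Analysis*, 2006.

Hu, W., Xiao, L., Adlam, B., and Pennington, J. The surprising simplicity of the early-time learning dynamics of neural networks. *NeurIPS*, 2020. arXiv:2006.14599.

Ji, Z. and Telgarsky, M. Polylogarithmic width suffices for gradient descent to achieve arbitrarily small test error with shallow ReLU networks. *ICLR*, 2020.

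Liang, T. and Rakhlin, A. Just interpolate: Kernel "ridgeless" regression can generalize. *Annals of Statistics*, 2020.

Montanari, A. and Zhong, Y. The interpolation phase transition in neural networks: Memorization and generalization under lazy training. *Annals of Statistics*, 2022. arXiv:2007.12826.

Sahraee-Ardakan, M., Emami, M., Pandit, P., Rangan, S., and Fletcher, A. K. Kernel methods and multi-layer perceptrons learn linear models in high dimensions. arXiv:2201.08082, 2022.

Vershynin, R. *High-Dimensional Probability*. Cambridge University Press, 2018.

Wen, C., Qian, J., Lin, J., Teng, J., Jayaraman, D., and Gao, Y. Fighting fire with fire: Avoiding DNN shortcuts through priming. *ICML*, 2022. arXiv:2206.10816.

Yao, Y., Rosasco, L., and Caponnetto, A. On early stopping in gradient descent learning. *Constructive Approximation*, 2007.

## A. Theorem Version for Proposition 3.1

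### A.1. Theorem Statement

**Data Distribution.** Inputs from $\mathcal P_{in}$ and from $\mathcal P_{out}$ have the form $\Sigma^{1/2}\bar x$, where $\bar x$ has independent, centered, unit-variance, $O(1)$-subgaussian coordinates. The law of $\bar x$ may differ between the two regions. The common covariance $\Sigma$ has trace $d$ and eigenvalues $\Theta(1)$.

Training labels are $y=x^\top\beta^*+\xi$. Here $\|\beta^*\|=O(1)$, and given $x$, the residual $\xi$ is centered and $O(1)$-subgaussian. We draw $n$ independent samples from each region, independently of the initialization, with empirical distributions $\hat{\mathcal P}_1^n$ and $\hat{\mathcal P}_2^n$. We assume that $d$ is large and $n\gg d$, meaning $n\ge C_0d$ for a sufficiently large constant $C_0$.

**Model.** The model is (1), with a constant step size $\lambda>0$. The activation is fixed, $\sigma'$ is bounded and measurable, and $\zeta\neq0$. This allows both smooth and piecewise linear activations.

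**Conventions.** We have spelled out three conditions on which the original proof also relies. It uses boundedness of $\sigma'$ in its Bernstein step. It uses $\zeta\ne0$ and $\sigma_{\min}(\Sigma)=\Omega(1)$ to bound the linear Gram matrix from below. The condition on $\zeta$ cannot be omitted, since a constant activation gives $f_{NTK}=0$. Our implicit constants depend only on the constants in the assumptions.

### A.2. The Main Theorem

**Theorem A.1.** *Fix $\alpha\in(0,3/4)$. Let $h(x)=x^\top\beta^*$ and $s:\mathbb R^d\to\mathbb R$. Assume:*

- **A1.** $\|y-h\|_{\mathcal P_{in}}\le\epsilon$ *and* $\|y-s\|_{\mathcal P_{in}}\le\epsilon$.
- **A2.** $\|s-h\|_{\mathcal P_{out}}=\Omega(1)$.
- **A3.** $m=\Omega(d)$.

*Let $t=\Theta(d^{1+\alpha/3})$ and $\delta=d^{-\alpha/3}+\sqrt{d/n}$. With probability $1-O(d^{2\alpha/3-1/2})$:*

- **C1.** $\|f_{NTK}-y\|_{\hat{\mathcal P}_1^n}-\epsilon\lesssim\delta$.
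- **C2.** *For both $\mu=\hat{\mathcal P}_2^n$ and $\mu=\mathcal P_{out}$,*
$$\|f_{NTK}-h\|_\mu\lesssim\delta,\qquad \|f_{NTK}-s\|_\mu\ge\|s-h\|_\mu-O(\delta).$$

*In particular, $\|f_{NTK}-s\|_{\mathcal P_{out}}=\Omega(1)$. Also $\|f_{NTK}-s\|_{\hat{\mathcal P}_2^n}=\Omega(1)$ whenever A2 holds on the test sample. That event has probability $1-O(1/n)$ if $\|s-h\|_{L^4(\mathcal P_{out})}\lesssim\|s-h\|_{\mathcal P_{out}}<\infty$.*

Wen et al. (2022) further assume $\alpha<1/4$, $m=\Omega(d^{1+\alpha})$, $n=d^{O(1)}$ and bounded labels. For their range of $\alpha$, our failure probability is $O(d^{-1/3})$.

**Remark A.2.** The original statement deduces $\|f_{NTK}-s\|_{\hat{\mathcal P}_2^n}=\Omega(1)$ from population separation alone, which is not possible. Take training inputs uniform on $[-\sqrt3,\sqrt3]^d$, test inputs uniform on $\{\pm1\}^d$, and $n=d^2$. Let $y=h(x)$ be the first coordinate of $x$, and let

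$$s(x)=h(x)+2^{d/2}\,\mathbf 1\{x=(1,\dots,1)\}.$$

Then A1 holds with $\epsilon=0$, and $\|s-h\|_{\mathcal P_{out}}=1$. Yet with probability at least $1-n2^{-d}$, the functions $s$ and $h$ agree at every test point. No predictor is then close to one and far from the other on that sample.

### A.3. Proof

We cite two standard facts (Vershynin, 2018, Theorems 4.6.1 and 6.2.1).

**(F1) Sample covariance.** With probability at least $1-4e^{-d}$, the second-moment matrices of both input samples are within $O(\sqrt{d/n})$ of $\Sigma$ in spectral norm. Call this event $\mathcal E$. On $\mathcal E$, their eigenvalues are $\Theta(1)$.

**(F2) Hanson–Wright, in moment form.** If $U$ has independent, centered, $O(1)$-subgaussian coordinates and $A$ is deterministic, then $\|U^\top AU-\mathbb EU^\top AU\|_{L^p}\lesssim\|A\|_F$ for each fixed $p$. Hence, for independent inputs $x,x'$, each from either region, and deterministic $u$,

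$$\big\|\|x\|^2-d\big\|_{L^p}+\|x^\top x'\|_{L^p}\lesssim\sqrt d,\qquad \|u^\top x\|_{L^p}\lesssim\|u\|. \tag{3}$$

On $\mathcal E$, (2) gives $\|\Phi\|=O(1)$, so $\eta\|G\|=\eta\|H\|\le1$ for large $d$. Put $P=(I-\eta G)^t$. The geometric sum and the inequality $q(1-q)^t\le1/t$ for $q\in[0,1]$ give

$$GQ=I-P,\qquad 0\preceq P\preceq I,\qquad \|Q\|\le\tau,\qquad \|(I-\eta H)^tH\|\le1/\tau. \tag{4}$$

Here $\tau=\Theta(d^{\alpha/3})$, so $\tau^2/d\lesssim d^{-1/2}$.

Below, "with high probability" refers to the probability in the theorem. Call a random variable $N\ge0$ *negligible* if $\mathbb E[N^2\mathbf 1_{\mathcal E}]\lesssim d^{-1/2}$. By Markov's inequality, a negligible variable is at most $d^{-\alpha/3}$ with high probability.

**Proof of Theorem A.1.** Write $Y=X\beta^*+\Xi$, where $\Xi_i=\xi_i/\sqrt n$. By (1), $f_{NTK}=f_{sig}+f_{noise}$, where the two terms have parameters $\Phi^\top QX\beta^*$ and $\Phi^\top Q\Xi$. Lemma A.3 shows that $f_{sig}$ is within $O(\delta)$ of $h$ in both regions. Lemma A.4 shows that $f_{noise}$ has norm $O(\delta)$ in the test region. The triangle inequality gives C2.

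For C1, Lemma A.3 and (4) give

$$\|f_{NTK}-y\|_{\hat{\mathcal P}_1^n}\le\|f_{sig}-h\|_{\hat{\mathcal P}_1^n}+\|P\Xi\|\le O(\delta)+\|\Xi\|.$$

By A1, $(\|\Xi\|-\epsilon)_+^2\le\big|\|\Xi\|^2-\mathbb E\xi^2\big|$, and the right side has expectation $O(n^{-1/2})$. So $(\|\Xi\|-\epsilon)_+$ is negligible, which proves C1.

The separation claims follow because $\delta$ is small for large $d$ and $C_0$. Under the fourth-moment condition, Chebyshev's inequality gives $\|s-h\|^2_{\hat{\mathcal P}_2^n}\ge\frac12\|s-h\|^2_{\mathcal P_{out}}$ with probability $1-O(1/n)$. ∎

Both lemmas use the scalar estimates of Proposition A.5, which is proved last and depends only on (3).

**Lemma A.3 (Learning the signal).** *With high probability, $\|f_{sig}-h\|_\mu\lesssim\delta$ for $\mu\in\{\hat{\mathcal P}_1^n,\hat{\mathcal P}_2^n,\mathcal P_{out}\}$.*

*Proof.* Let $u=\Sigma^{-1}\beta^*$, so that $\|u\|=O(1)$, and define

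$$V_i=(u^\top x_i)\,b(x_i)\otimes x_i,\qquad S=\frac1n\sum_{i=1}^nV_i.$$

**Step One: it suffices to show $\|S\|\lesssim\delta$.** Let $L=\operatorname{diag}(\ell(x_i))$. Then $\Phi(e\otimes v)=Xv+LXv$ for every $v\in\mathbb R^d$. Also, $a=e+b$ gives $\Phi^\top Xu=e\otimes X^\top Xu+S$. Hence

$$H(e\otimes u)-\theta^*=e\otimes(X^\top X-\Sigma)u+S+\Phi^\top LXu. \tag{5}$$

Since $\Phi^\top Q\Phi=I-(I-\eta H)^t$ and $X\beta^*=\Phi\theta^*-LX\beta^*$, we also have

$$\Phi^\top QX\beta^*-\theta^*=-(I-\eta H)^t\theta^*-\Phi^\top QLX\beta^*. \tag{6}$$

By Proposition A.5(a) and (3), each of $\|LXu\|$, $\|LX\beta^*\|$ and $\|\ell h\|_\mu$ has second moment $O(1/d)$. They are therefore negligible even after multiplication by $\tau$.

Suppose $\|S\|\lesssim\delta$. By (F1), the vector (5) then has norm $O(\delta)$. So (4) gives

$$\|(I-\eta H)^t\theta^*\|\le\|u\|/\tau+O(\delta)\lesssim\delta,$$

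and the vector (6) has norm $O(\delta)$ as well. Now (2) and $f_{\theta^*}-h=\ell h$ give the claim.

**Step Two: bounding $S$.** We have $\|S\|^2=n^{-2}\sum_{i,j}J_{ij}$, where

$$J_{ij}=V_i^\top V_j=\big(b(x_i)^\top b(x_j)\big)(x_i^\top x_j)(u^\top x_i)(u^\top x_j).$$

Since $\|b(x)\|=O(1)$, Hölder's inequality, (3) and Proposition A.5(a) give

$$\mathbb E[J_{11}^2\mid W]\lesssim d^2,\qquad \mathbb EJ_{12}^2\lesssim1.$$

Put $B=\mathbb E[J_{12}\mid W]=\|\mathbb E[V_1\mid W]\|^2\ge0$ and $D=\|S\|^2-\mathbb E[\|S\|^2\mid W]$. Then

$$\|S\|^2\le O(d/n)+B+|D|.$$

Given $W$, terms $J_{ij}$ with disjoint index sets are independent, and only $O(n^3)$ pairs of off-diagonal terms share an index. Treating the diagonal and off-diagonal sums separately, we get $\mathbb ED^2\lesssim d^2/n^3+1/n\lesssim1/d$.

To bound $\mathbb EB=\mathbb EJ_{12}$, average over $W$ first. Proposition A.5(b), Hölder's inequality and (3) yield

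$$\mathbb EB=\frac\kappa d\,\mathbb E\big[(x_1^\top x_2)^2(u^\top x_1)(u^\top x_2)\big]+O(d^{-1/2})=\frac\kappa d\,\big\|\mathbb E[(u^\top x)xx^\top]\big\|_F^2+O(d^{-1/2}).$$

The coordinates of $\bar x$ are independent and centered, so $\mathbb E\bar x_j\bar x_k\bar x_l=0$ unless $j=k=l$. Thus

$$\mathbb E[(u^\top x)xx^\top]=\Sigma^{1/2}\operatorname{diag}\big((\Sigma^{1/2}u)_k\,\mathbb E\bar x_k^3\big)\Sigma^{1/2},$$

which has Frobenius norm $O(1)$. It follows that $\mathbb E(B+|D|)\lesssim d^{-1/2}$. So $\sqrt{B+|D|}$ is negligible, and $\|S\|\lesssim\delta$ with high probability. ∎

**Lemma A.4 (Bounding the noise).** *With high probability, $\|f_{noise}\|_\mu\lesssim\delta$ for $\mu\in\{\hat{\mathcal P}_2^n,\mathcal P_{out}\}$.*

*Proof.* Define

$$R(x,x')=\phi(x)^\top\phi(x')-x^\top x'=\big(\ell(x)+\ell(x')+b(x)^\top b(x')\big)\,x^\top x'.$$

For independent inputs from either region, Proposition A.5(a) and (3) give

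$$\mathbb ER(x,x')^2\lesssim1,\qquad \mathbb E\big(R(x,x)-\omega d\big)^2\lesssim d,$$

where $\omega\ge0$ is the constant in that proposition. Set $\gamma=\omega d/n$, and define

$$K=G-XX^\top-\gamma I,\qquad \rho(z)=\big(R(z,x_i)/\sqrt n\big)_{i\le n}.$$

Summing over entries gives $\mathbb E\|K\|_F^2\lesssim1+d/n\lesssim1$ and $\mathbb E\int\|\rho(z)\|^2\,d\mu(z)\lesssim1$.

Let $c=Q\Xi$. Then

$$f_{noise}(z)=z^\top X^\top c+\rho(z)^\top c.$$

Multiplying $Gc=(I-P)\Xi$ by $X^\top$ gives

$$(X^\top X+\gamma I)\,X^\top c=X^\top(I-P)\Xi-X^\top Kc.$$

On $\mathcal E$, the matrix $X^\top X+\gamma I$ has inverse of norm $O(1)$. Therefore

$$\|f_{noise}\|_\mu\lesssim\|X^\top(I-P)\Xi\|+\|KQ\Xi\|+\|\rho^\top Q\Xi\|_\mu. \tag{7}$$

Condition on $W$ and all inputs, and suppose $\mathcal E$ holds. The residuals remain independent and centered, so $\mathbb E_\xi\|A\Xi\|^2\lesssim\|A\|_F^2/n$ for any matrix $A$ fixed by the conditioning. Since $\|Q\|\le\tau$, each of the last two terms $N$ of (7) satisfies $\mathbb E[N^2\mathbf 1_{\mathcal E}]\lesssim\tau^2/n$ and is negligible.

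For the first term, $A=X^\top(I-P)$ has rank at most $d$ and norm $O(1)$. Hence $n\|A\Xi\|^2$ has conditional mean $O(d)$ and, by (F2), conditional variance $O(d)$. Chebyshev's inequality gives $\|A\Xi\|\lesssim\sqrt{d/n}$ with probability $1-O(1/d)$. ∎

**Proposition A.5 (Averaging over neurons).** *Let $\chi=\sigma'/\zeta-1$, $\omega=\mathbb E\chi(g)^2$ and $\kappa=(\mathbb E[g\chi(g)])^2$. Let $x,x'$ be independent inputs, each from either region. With norms taken over $x$, $x'$ and $W$:*

*(a) Each of $\ell(x)$, $\|b(x)\|^2-\omega$ and $b(x)^\top b(x')$ has $L^4$ norm $O(d^{-1/2})$.*

*(b) The difference $\mathbb E_W[b(x)^\top b(x')]-\kappa\,x^\top x'/d$ has $L^4$ norm $O(1/d)$.*

*Proof.* Given $x,x'$, the $M$ pairs $(w_r^\top x,w_r^\top x')/\sqrt d$ are independent with law $\mathcal N(0,I_2+\Delta)$, where

$$\Delta=\frac1d\begin{pmatrix}\|x\|^2-d&x^\top x'\\x^\top x'&\|x'\|^2-d\end{pmatrix}.$$

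By (3), $\|\Delta\|_F$ has $L^8$ norm $O(d^{-1/2})$. The three quantities in (a) are the averages over these pairs of

$$F(g_1,g_2)=\chi(g_1),\qquad \chi(g_1)^2-\omega,\qquad \chi(g_1)\chi(g_2),$$

respectively. Each $F$ is bounded and has mean zero at $\mathbf g\sim\mathcal N(0,I_2)$. We claim that

$$\mathbb E_{\mathcal N(0,I_2+\Delta)}F=\tfrac12\big\langle\Delta,\ \mathbb E[F(\mathbf g)\mathbf g\mathbf g^\top]\big\rangle+O(\|\Delta\|_F^2). \tag{8}$$

For $\|\Delta\|_F>1/2$, this follows from boundedness of $F$. For $\|\Delta\|_F\le1/2$, expand the Gaussian density $p_\Delta$ in $\Delta$. Its linear term is $\frac12\langle\Delta,\mathbf g\mathbf g^\top-I_2\rangle\,p_0(\mathbf g)$, and its second derivatives are bounded by the integrable function $O(1+\|\mathbf g\|^4)\exp(-\|\mathbf g\|^2/3)$. Integrating against $F$ gives (8).

An average of $M$ independent bounded variables is within $O(M^{-1/2})$ of its mean in $L^4$. Together with (8) and A3, this proves (a).

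For $F=\chi(g_1)\chi(g_2)$, the matrix $\mathbb E[F(\mathbf g)\mathbf g\mathbf g^\top]$ has off-diagonal entries $\kappa$, and its diagonal vanishes because $\mathbb E\chi(g)=0$. The linear term in (8) is therefore $\kappa\,x^\top x'/d$, which proves (b). ∎
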